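# Sharp variation bounds for strongly convergent methods for equilibrium problems in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic methods for pseudo-monotone equilibrium problems on a bounded, closed and convex subset $K$ of a Hadamard space, under standard assumptions on the bifunction $f$. The methods must converge strongly to the solution nearest to a given point of $K$. When $f$ is available up to any prescribed positive error, we prove that sequences of finite length can be guaranteed if and only if $K$ is an $\mathbb R$-tree. For every other $K$, finite quadratic variation can be guaranteed, but each method has a run with infinite $p$-variation for all $p<2$. When the functions $f(x,\cdot)$ are available exactly and $K\subset\mathbb R^n$, finite length can be guaranteed if and only if $\dim K\le 2$. In higher dimensions the optimal exponent is again 2, even for gradients of $C^\infty$ convex functions. On the unit ball of $\ell^2$, the lower bound with exact data also holds for problems with a unique solution and for methods which converge only weakly.

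**Keywords** Equilibrium problem · Hadamard space · Halpern regularization · Lower bound · $p$-variation · $\mathbb R$-tree

**Mathematics Subject Classification** 90C25 · 90C33 · 90C60

## 1 Preliminaries

Let $(X,d)$ be a Hadamard space. Thus $X$ is complete, any two points $x,y$ are joined by a unique geodesic segment $[x,y]$, and the point $(1-t)x\oplus ty$ of this segment at distance $td(x,y)$ from $x$ satisfies
$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y)\tag{1.1}$$
for all $z\in X$ and $t\in[0,1]$. Convexity of sets and functions is understood along geodesics, and $B(x,r)$ denotes a closed ball. If $C\subset X$ is nonempty, closed and convex, then $d(\cdot,C)$ is convex, each $x\in X$ has a unique nearest point $P_C(x)\in C$, and
$$d^2(x,P_C(x))+d^2(P_C(x),y)\le d^2(x,y)\qquad\forall y\in C.\tag{1.2}$$

A bounded sequence $\{x^k\}$ is $\Delta$-convergent to $x$ if $x$ minimizes $\limsup_i d(\cdot,x^{k_i})$ for every subsequence $\{x^{k_i}\}$. This is weak convergence in Hilbert spaces, and metric convergence when $X$ is locally compact. Continuous convex functions are $\Delta$-lower semicontinuous. We refer to Bačák (2014) for these facts.

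Throughout the paper, $K\subset X$ is nonempty, **bounded**, closed and convex, $R$ is its diameter, and $u$ is a fixed point of $K$.

**Definition 1.1** $K$ is an *$\mathbb R$-tree* if, for all $x,y,z\in K$, the condition $[x,y]\cap[y,z]=\{y\}$ implies that $y\in[x,z]$.

Given $f:X\times X\to\mathbb R$, the solution set of the equilibrium problem $EP(f,K)$ is
$$S(f,K)=\{x\in K: f(x,y)\ge0\ \ \forall y\in K\}.$$
We often abbreviate it as $S$. We use the assumptions of Iusem and Mohebbi (2020), with the same labels:

- B1: $f$ vanishes on the diagonal.
- B2: $f$ is continuous.
- B3: $f$ is convex in its second argument.
- B4: $f$ is pseudo-monotone, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$.
- B5: $f$ is Lipschitz continuous on bounded subsets of $X\times X$.
- B6: $f$ is $\Delta$-upper semicontinuous in its first argument.

Monotone bifunctions, for which $f(x,y)+f(y,x)\le0$, satisfy B4. We denote by $\mathcal F$ the class of bifunctions which satisfy B1–B5 and $S(f,K)\neq\emptyset$.

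We measure the regularity of a sequence as follows.

**Definition 1.2** A *gauge* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. It is *subquadratic* if $\limsup_{t\to0^+}\varphi(t)/t^2=\infty$. The *$\varphi$-variation* of $\{x^k\}$ is
$$V_\varphi=\sup_{k_1<\dots<k_n}\ \sum_{i=1}^{n-1}\varphi\big(d(x^{k_i},x^{k_{i+1}})\big).$$
For $\varphi(t)=t^p$ we write $V_p$. In particular, $V_1=\sum_k d(x^k,x^{k+1})$ is the length.

If $\varphi$ is not subquadratic, then $V_2<\infty$ implies $V_\varphi<\infty$. The gauge $\varphi_0(t)=t^2\log(e+1/t)$ is subquadratic, and $V_{\varphi_0}=\infty$ implies $V_p=\infty$ for all $p\in(0,2)$.

**Definition 1.3** At each step $k=1,2,\dots$, a *method* makes a request, receives an answer and outputs a point $x^k\in X$. Requests and outputs are arbitrary deterministic functions of $X$, $K$, $u$ and the answers already received.

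(i) A *method with approximate data* requests a tolerance $\varepsilon_k>0$. It receives a function $\tilde f_k:K\times K\to\mathbb R$ such that $|\tilde f_k-f|\le\varepsilon_k$ on $K\times K$.

(ii) A *method with exact data* requests a point $q^k\in X$. It receives the function $f(q^k,\cdot)$.

A *run on $f$* is a sequence $\{x^k\}$ generated with answers which are valid for $f$. The method is *anchored* if every run on every $f\in\mathcal F$ converges to $P_S(u)$.

The computations between requests are unrestricted, so they may include proximal steps, projections and geodesic combinations. Several requests per iteration can be accommodated by repeating the current output, which does not change $V_\varphi$.

We describe now the origin of our question. Iusem and Mohebbi (2020) introduced an extragradient method with linesearch in Hadamard spaces, called EML, and its Halpern regularization, called EMLH. Both are methods with exact data. They stop only at a solution which they have requested, in which case we repeat the last output forever. For $f\in\mathcal F$ satisfying B6, the nonterminating runs of EML are $\Delta$-convergent to a solution, and those of EMLH converge to $P_S(u)$ (Theorems 2.13 and 3.8 of that paper).

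As a reason for regularizing, the authors point to examples of Gárciga Otero et al. (2001). In these examples a proximal point sequence has infinite length, while strongly convergent modifications give sequences of finite length. We ask whether this benefit can be guaranteed for all problems, either by EMLH or by any other method.

Two lines of earlier work are close to this question. Torralba (1996) constructed a convex function in the plane whose Tikhonov regularization path has infinite length, and Bolte and Pauwels (2022) obtained such functions of class $C^m$ for each finite $m$. These examples concern one regularization in one space.

The second line is the chasing of nested convex sets, where a player must move into each member of a decreasing sequence of convex sets. In the unit ball of $\mathbb R^n$ the total movement can be bounded in terms of $n$ (Bansal et al. 2018; Bubeck et al. 2020), and the faces of a cube force movement of order $\sqrt n$ (Friedman and Linial 1993). The player is free to choose the limit, so these results give no obstruction to finite length in a fixed dimension.

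To our knowledge, the optimal variation over all anchored methods has not been determined before, even in Euclidean spaces. There are two difficulties. First, a Hadamard space which is not a tree need not contain a flat or smooth piece on which to draw a planar example. We obtain the required second-order estimates from an auxiliary convex function of two real variables. Second, exact data allow a method to recognize solutions, which it can then use to certify its progress. We will see that this changes the critical dimension.

In Sect. 2 we show that finite quadratic variation is always attainable, and that finite length is attainable in $\mathbb R$-trees. Sect. 3 contains our main result: with approximate data, no subquadratic gauge is attainable by an anchored method unless $K$ is an $\mathbb R$-tree. In Sect. 4 we treat exact data, with a complete answer in $\mathbb R^n$ and lower bounds in product spaces and in $\ell^2$. We do not classify general Hadamard spaces for exact data, and we do not consider randomized methods.

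## 2 Shrinking projections and finite quadratic variation

The ideas in this section are known. They combine the shrinking projection scheme of Takahashi et al. (2008) with a simplified form of the linesearch of EML; see also Kimura (2010) for projections onto varying sets in Hadamard spaces. We include proofs because these upper bounds make the later results sharp. We begin with Minty's lemma.

**Lemma 2.1** *If $f\in\mathcal F$, then $S=\{z\in K:f(x,z)\le0\ \ \forall x\in K\}$. In particular, $S$ is closed and convex.*

*Proof* The inclusion of $S$ in this set follows from B4. Conversely, take $z$ in this set, $y\in K$ and $x_t=(1-t)z\oplus ty$ with $t\in(0,1)$. By B1 and B3,
$$0\le(1-t)f(x_t,z)+tf(x_t,y)\le tf(x_t,y).$$
Dividing by $t$ and letting $t\to0^+$, we get $f(z,y)\ge0$. □

**Lemma 2.2** *Let $C_1\supset C_2\supset\cdots$ be nonempty, closed and convex subsets of $K$, and put $p_k=P_{C_k}(u)$. Then $C=\bigcap_kC_k$ is nonempty, $p_k\to P_C(u)$, and $\{p_k\}$ satisfies $V_2\le d^2(u,C)$. If $K$ is an $\mathbb R$-tree, then also $V_1\le d(u,C)$.*

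*Proof* For $i<j$, (1.2) gives
$$d^2(p_i,p_j)\le d^2(u,p_j)-d^2(u,p_i).\tag{2.1}$$
The numbers $d(u,p_k)$ are nondecreasing and bounded, so $\{p_k\}$ is a Cauchy sequence. Its limit lies in $C$, and it equals $P_C(u)$ because $d(u,p_k)\le d(u,C)$. Summing (2.1) gives the bound on $V_2$.

The segment $[p_i,p_j]$ lies in $C_i$, which meets $[u,p_i]$ only at $p_i$. In an $\mathbb R$-tree we therefore have $d(p_i,p_j)=d(u,p_j)-d(u,p_i)$, and the bound on $V_1$ follows. □

**Theorem 2.3** *With either kind of data, there exists an anchored method whose runs on $\mathcal F$ satisfy $V_2\le d^2(u,S)$. If $K$ is an $\mathbb R$-tree, they also satisfy $V_1\le d(u,S)$.*

*Proof* With approximate data, request $\varepsilon_k=1/k$. Let $D_k$ be the closed convex hull of
$$\{y\in K:\tilde f_k(x,y)\le1/k\ \ \forall x\in K\}.$$
Put $C_k=D_1\cap\dots\cap D_k$ and output $P_{C_k}(u)$. By Lemma 2.1, B2 and B3,
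$$S\subset D_k\subset\{y\in K:f(x,y)\le2/k\ \ \forall x\in K\}.$$
Hence $\bigcap_kC_k=S$, and Lemma 2.2 applies.

With exact data, we use the following algorithm.

1. **Initialization:** $C_1=K$.
2. **Iterative step:** Take $p_k=P_{C_k}(u)$ as the current output, request it, and compute $\gamma_k=-\inf_{y\in K}f(p_k,y)$. If $\gamma_k=0$, put $C_{k+1}=C_k$. Otherwise choose $z^k\in K$ with $f(p_k,z^k)\le-\gamma_k/2$. Request the points $(1-\alpha)p_k\oplus\alpha z^k$ for $\alpha=\frac12,\frac14,\dots$, until one of them, say $y^k$ with parameter $\alpha_k$, satisfies $f(y^k,z^k)\le-\gamma_k/4$. Put
$$C_{k+1}=\{y\in C_k:f(y^k,y)\le0\}.$$

Let $M>0$ be a Lipschitz constant of $f$ in each argument on $K$, so that $0\le\gamma_k\le MR$. Suppose that $\gamma_k>0$. The test is passed whenever $\alpha MR\le\gamma_k/4$, so the search is finite and $\alpha_k\ge\gamma_k/(8MR)$. By B1 and B3, $f(y^k,p_k)\ge\alpha_k\gamma_k/4$.

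Lemma 2.1 shows that all the sets $C_k$ contain $S$. Since $f(y^k,p_{k+1})\le0$, we obtain
$$\gamma_k^2\le32M^2R\,d(p_k,p_{k+1}),$$
which also holds when $\gamma_k=0$. By Lemma 2.2, $\{p_k\}$ converges to some $\bar p$. Thus $\gamma_k\to0$, and $\bar p\in S$ by B2. Since $d(u,p_k)\le d(u,S)$, we have $\bar p=P_S(u)$. The variation bounds follow from Lemma 2.2. □

## 3 Approximate data and a characterization of $\mathbb R$-trees

We will show that the quadratic bound in Lemma 2.2 is optimal whenever $K$ is not a tree. The construction needs only one nondegenerate triangle.

**Lemma 3.1** *If $K$ is not an $\mathbb R$-tree, then there exist $a,b\in K$ such that $[u,a]\cap[u,b]\cap[a,b]=\emptyset$.*

*Proof* Suppose that this intersection is never empty, and put
$$(a|b)=\tfrac12\big(d(u,a)+d(u,b)-d(a,b)\big).$$
A common point of the three segments is at distance $(a|b)$ from $u$. Hence $[u,a]$ and $[u,b]$ share an initial segment of this length.

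Given $a,b,c\in K$, it follows that $[u,a]$ and $[u,c]$ share an initial segment of length $\min\{(a|b),(b|c)\}$. The triangle inequality then gives
$$(a|c)\ge\min\{(a|b),(b|c)\}.$$
Thus $K$ is $0$-hyperbolic with respect to $u$. A geodesic space which is $0$-hyperbolic with respect to one base point is an $\mathbb R$-tree (see Chiswell 2001, Chaps. 1 and 2), so we have a contradiction. □

The next proposition is the main step of the paper. Its points $p_j$ lie on the barycentric simplex spanned by $u,a,b$, in the sense of Kleiner (1999), although we will not need that theory.

**Proposition 3.2** *Assume that $K$ is not an $\mathbb R$-tree and that $\varphi$ is subquadratic. Then there exist $a,b\in K$ and functions*
$$\ell_j=d^2(b,\cdot)+\beta_jd^2(a,\cdot)-c_j,\qquad\beta_j>0,\quad c_j\in\mathbb R,\quad j\ge1,$$
*such that the sets $C_j=\{x\in K:\ell_1(x)\le0,\dots,\ell_j(x)\le0\}$ are nonempty, the points $p_j=P_{C_j}(u)$ are distinct, and*
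$$\sum_{j=1}^\infty\varphi\big(\tfrac12d(p_j,p_{j+1})\big)=\infty.\tag{3.1}$$

*Proof* **Step 1: a convex function of two variables.** Take $a,b$ as in Lemma 3.1, and define $\rho_u,\rho_a,\rho_b\ge0$ by
$$\rho_u+\rho_a=d(u,a),\qquad\rho_u+\rho_b=d(u,b),\qquad\rho_a+\rho_b=d(a,b).$$
Any two of the balls $B(u,\rho_u)$, $B(a,\rho_a)$, $B(b,\rho_b)$ meet in $K$. The three have no common point, since such a point would lie on all sides of the triangle. By the first assertion of Lemma 2.2, there exists $\eta>0$ such that they still have no common point in $K$ after the radii are increased by $\eta$.

Define $\Gamma:\mathbb R^2\to[0,\infty]$ by
$$\Gamma(r,w)=\inf\{d^2(b,x):x\in K,\ d^2(u,x)\le r,\ d^2(a,x)\le w\}.$$
By (1.1), $\Gamma$ is convex. Consider the open rectangle
$$\Omega=\big(\rho_u^2,(\rho_u+\eta)^2\big)\times\big(\rho_a^2,(\rho_a+\eta)^2\big).$$
For $z=(r,w)\in\Omega$, the feasible set in the definition of $\Gamma(z)$ is nonempty, closed and convex. The infimum is therefore attained at the projection $p(z)$ of $b$ onto this set. The choice of $\eta$ gives $\Gamma(z)>\rho_b^2$, while the pairwise intersections of the balls give
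$$\Gamma(r,s)\le\rho_b^2,\qquad\Gamma(s,w)\le\rho_b^2\qquad\forall s\ge R^2.\tag{3.2}$$

Suppose that $\Gamma$ is differentiable at $z\in\Omega$, and write $\nabla\Gamma(z)=(-\alpha(z),-\beta(z))$. Then
$$\Gamma(r',w')\ge\Gamma(z)-\alpha(z)(r'-r)-\beta(z)(w'-w)\qquad\forall(r',w')\in\mathbb R^2.\tag{3.3}$$
Comparing (3.3) with (3.2) for large $s$, we see that $\alpha(z)>0$ and $\beta(z)>0$. Define
$$\ell_z(x)=d^2(b,x)-\Gamma(z)+\beta(z)\big(d^2(a,x)-w\big).$$
For $x\in K$ we have $d^2(b,x)\ge\Gamma(d^2(u,x),d^2(a,x))$, so (3.3) yields
$$\ell_z(x)\ge\alpha(z)\big(r-d^2(u,x)\big)\qquad\forall x\in K.\tag{3.4}$$
At $x=p(z)$ the left side of (3.4) is nonpositive and the right side is nonnegative. Both must vanish, and hence
$$d^2(u,p(z))=r,\qquad d^2(a,p(z))=w,\qquad\ell_z(p(z))=0.\tag{3.5}$$

**Step 2: reduction to a planar problem.** By Alexandrov's theorem, a finite convex function on an open convex subset of $\mathbb R^2$ has a second-order Taylor expansion at almost every point (see Evans and Gariepy 1992, Sect. 6.4). Thus, at almost every $z\in\Omega$, the function $\Gamma$ is differentiable and there is an integer $M\ge1$ such that $\alpha(z)\ge1/M$ and
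$$\Gamma(z')\le\Gamma(z)+\langle\nabla\Gamma(z),z'-z\rangle+M\|z'-z\|^2\tag{3.6}$$
for all $z'\in\Omega$ with $\|z'-z\|<1/M$.

For fixed $M$ these points $z$ form a Borel set, because it suffices to test (3.6) at rational $z'$. Fix an $M$ for which this set has positive measure. Take a Borel subset $E$ of it with positive measure and diameter at most $1/(2M^2)$. Remove from $E$ all open discs with rational center and radius which meet $E$ in a null set. This removes only a null set, and afterwards
$$\text{every open set which meets }E\text{ meets it in positive measure.}\tag{3.7}$$

Put $\kappa=2M^2$. For $z=(r,w)$ and $z'=(r',w')$, write
$$z\prec z'\quad\text{if}\quad r'-r>\kappa(w'-w)^2.$$
If $z,z'\in E$ and $z\prec z'$, then (3.5), (3.6) and the bound on the diameter of $E$ give
$$\begin{aligned}\ell_z(p(z'))&=\Gamma(z')-\Gamma(z)+\beta(z)(w'-w)\\&\le-\frac{r'-r}{M}+M(r'-r)^2+M(w'-w)^2\\&\le-\frac{r'-r}{2M}+M(w'-w)^2<0.\end{aligned}\tag{3.8}$$

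Call a sequence of points $z_j=(r_j,w_j)\in E$ a *chain* if $z_i\prec z_j$ for all $i<j$. Given a chain, put $\ell_j=\ell_{z_j}$ and define $C_j$ as in the statement. By (3.5) and (3.8), $p(z_j)\in C_j$. By (3.4), every $x\in C_j$ satisfies $d^2(u,x)\ge r_j=d^2(u,p(z_j))$. It follows that $p_j=p(z_j)$.

These points are distinct because $\{r_j\}$ is strictly increasing. Moreover, (3.5) implies that $|w_{j+1}-w_j|\le2R\,d(p_j,p_{j+1})$. Hence it suffices to find an infinite chain such that
$$\sum_j\varphi\Big(\frac{|w_{j+1}-w_j|}{4R}\Big)=\infty.\tag{3.9}$$

**Step 3: construction of the chain.** Call a finite chain $z_1,\dots,z_n$ *extendable* if the set
$$E'=\{z\in E:z_i\prec z\ \text{ for all }i\le n\}$$
has measure $m>0$. The empty chain is extendable. We show that any extendable chain can be prolonged to another extendable chain while adding at least 1 to the sum in (3.9). Repeating this operation proves the proposition.

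By continuity of translations in $L^1(\mathbb R^2)$, the set $E'\cap(E'-(0,t))$ has measure at least $m/2$ for all small $t>0$. Since $\varphi$ is subquadratic, we can fix such a $t$ which also satisfies
$$\frac{m}{4\kappa t^2}\ge4,\qquad\frac{m}{8\kappa t^2}\,\varphi\Big(\frac t{4R}\Big)\ge1.\tag{3.10}$$
The set $E$ lies in a horizontal strip of height $1/2$. By Fubini's theorem, there exists $w$ such that
$$T=\{s\in\mathbb R:(s,w)\in E',\ (s,w+t)\in E'\}$$
has one-dimensional measure at least $m/2$.

Let $s_1<\dots<s_N$ be a maximal subset of the bounded set $T$ with mutual distances greater than $\kappa t^2$. The closed intervals of radius $\kappa t^2$ around these points cover $T$, so $N\ge m/(4\kappa t^2)$. Put $\zeta_i=(s_i,w)$ for odd $i$, and $\zeta_i=(s_i,w+t)$ for even $i$. All these points belong to $E'$, and $\zeta_i\prec\zeta_j$ whenever $i<j$.

Append $\zeta_1,\dots,\zeta_{N-1}$ to the chain. The new set $E'$ contains $\zeta_N$ and is the intersection of $E$ with an open set. By (3.7), the new chain is extendable. The sum in (3.9) has increased by at least
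$$(N-2)\,\varphi\Big(\frac t{4R}\Big)\ge\frac N2\,\varphi\Big(\frac t{4R}\Big)\ge1,$$
using (3.10). □

We now force a method to pass close to each $p_j$ in turn. We use a resisting oracle in the sense of Nemirovski and Yudin (1983): the problem is built while the method runs, consistently with the answers already given. Related encodings of convex sets as solution sets appear in Neumann (2015).

Let $\sigma_j$ be one quarter of the smallest distance from $p_j$ to an adjacent term of $\{p_j\}$. By (3.1) and the triangle inequality,
$$k_1<k_2<\cdots\ \text{ and }\ d(x^{k_j},p_j)\le\sigma_j\ \ \forall j\quad\Longrightarrow\quad V_\varphi=\infty.\tag{3.11}$$

**Proposition 3.3** *Assume that $K$ is not an $\mathbb R$-tree and that $\varphi$ is subquadratic. For every method with approximate data, there exists a convex Lipschitz function $g:X\to\mathbb R$ with the following properties.*

(i) *The bifunction $f(x,y)=g(y)-g(x)$ belongs to $\mathcal F$ and satisfies B6.*

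(ii) *Some run on $f$ either does not converge to $P_S(u)$ or satisfies $V_\varphi=\infty$. All the answers in this run have the form $\tilde g(y)-\tilde g(x)$, with $\tilde g$ convex and Lipschitz.*

*Proof* Take $C_j$ and $p_j$ from Proposition 3.2. We choose weights $\eta_j>0$ inductively, starting with $\eta_1=1$, and put
$$g_j=\sum_{i=1}^j\eta_i\,d(\cdot,C_i),\qquad f_j(x,y)=g_j(y)-g_j(x).$$
Each $f_j$ satisfies B1–B6, and $S(f_j,K)=C_j$.

We divide the run into consecutive phases. In phase $j$ we answer every request with $f_j$. The phase ends at the first of its steps, say $k_j$, at which $d(x^{k_j},p_j)\le\sigma_j$. We then set
$$\eta_{j+1}=2^{-j}\min\{1,\varepsilon_1/R,\dots,\varepsilon_{k_j}/R\}.$$
If step $k$ belongs to phase $i$, then all the terms added later change the bifunction on $K\times K$ by at most
$$\sum_{j\ge i}\eta_{j+1}R\le\sum_{j\ge i}2^{-j}\varepsilon_k\le\varepsilon_k.\tag{3.12}$$

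Suppose that some phase $j$ never ends. By (3.12), all the answers are valid for $f_j$, and the run does not converge to $p_j=P_{S(f_j,K)}(u)$. In this case we take $g=g_j$.

If every phase ends, take $g=\sum_i\eta_id(\cdot,C_i)$. This function is convex and 2-Lipschitz. It vanishes on $\bigcap_jC_j$, which is nonempty by Lemma 2.2, so (i) holds. All the answers are valid by (3.12), and $V_\varphi=\infty$ by (3.11). □

We can now state our main result.

**Theorem 3.4** *Let $K$ be a nonempty, bounded, closed and convex subset of a Hadamard space, and let $u\in K$. Consider anchored methods with approximate data.*

(i) *There exists such a method whose runs on $\mathcal F$ all have finite length if and only if $K$ is an $\mathbb R$-tree.*

(ii) *If $K$ is not an $\mathbb R$-tree and $\varphi$ is a gauge, then there exists such a method whose runs on $\mathcal F$ all satisfy $V_\varphi<\infty$ if and only if $\varphi(t)=O(t^2)$ as $t\to0^+$.*

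(iii) *If $K$ is not an $\mathbb R$-tree, then every such method has a run, on a convex minimization problem satisfying B1–B6, with $V_p=\infty$ for all $p\in(0,2)$.*

*Proof* The existence statements follow from Theorem 2.3. The others follow from Proposition 3.3, since the runs of an anchored method converge to $P_S(u)$. For (iii), use the gauge $\varphi_0$. □

As a consequence, the phenomenon found by Torralba (1996) occurs on every such $K$ other than a tree, and for every exponent in $[1,2)$.

**Corollary 3.5** *If $K$ is not an $\mathbb R$-tree, then there exists a convex Lipschitz function $g$ such that the points*
$$v^k=\operatorname{argmin}_{y\in K}\{g(y)+k^{-1}d^2(u,y)\}$$
*of its Tikhonov path satisfy $V_p=\infty$ for all $p\in[1,2)$.*

*Proof* Consider the method which requests $\varepsilon_k=4^{-k}/k$. If the answer is $\tilde g(y)-\tilde g(x)$ with $\tilde g$ convex and Lipschitz, it outputs the minimizer $x^k$ of $\tilde g+k^{-1}d^2(u,\cdot)$ on $K$. Otherwise it outputs $u$. Apply Proposition 3.3 with $\varphi_0$.

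By (1.1), each of the two regularized functions exceeds its minimum on $K$ by at least $k^{-1}$ times the squared distance to its minimizer. Adding the two inequalities, we get
$$2k^{-1}d^2(v^k,x^k)\le f(v^k,x^k)-\tilde f_k(v^k,x^k)\le\varepsilon_k.$$
Hence $d(v^k,x^k)\le2^{-k}$. The Tikhonov path converges to $P_S(u)$ (see Bačák 2014, Sect. 2.2), and therefore so does $\{x^k\}$. It follows that $\{x^k\}$ has infinite $p$-variation for all $p<2$. By Minkowski's inequality, the same holds for $\{v^k\}$ when $p\in[1,2)$. □

## 4 Exact data and the critical dimension

Proposition 3.3 does not cover EML or EMLH, because exact data reveal arbitrarily small changes in $f(q^k,\cdot)$. In fact, its analogue for exact data is false in the plane.

**Proposition 4.1** *If $X=\mathbb R^n$ and $\dim K\le2$, then there exists an anchored method with exact data whose runs on $\mathcal F$ all have finite length.*

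*Proof* We work in a plane containing $K$. We first note that if $A,A'\subset K$ are nonempty, closed and convex, and their Hausdorff distance is at most $h$, then
$$\|P_A(u)-P_{A'}(u)\|\le h+2\sqrt{Rh}.\tag{4.1}$$
Indeed, take $a\in A$ within distance $h$ of $P_{A'}(u)$. Then $\|u-a\|\le d(u,A)+2h$, and (1.2) gives $\|a-P_A(u)\|^2\le4Rh$.

Request the terms of a dense sequence $\{q^k\}\subset K$, and put
$$C_k=\{y\in K:f(q^i,y)\le0\ \ \forall i\le k\},\qquad p_k=P_{C_k}(u).$$
By Lemma 2.1 and B2, $\bigcap_kC_k=S$, so that $p_k\to P_S(u)$. Each answer shows whether the requested point is a solution. Thus the method can compute
$$\delta_k=\min\{\|u-q^i\|^2:i\le k,\ q^i\in S\}-\|u-p_k\|^2,$$
where $\min\emptyset=\infty$. It can also compute a longest segment $J_k\subset C_k$, possibly a point, and the number $h_k=\max_{y\in C_k}d(y,J_k)$.

If $S$ has interior points in the plane, then the requested solutions are dense in $S$, and $\delta_k\to0$. Otherwise the area of $C_k$ tends to 0. If $J_k$ is not a point, then every point of $C_k$ projects orthogonally into $J_k$, because $J_k$ is a diameter. So the area of $C_k$ is at least $|J_k|h_k/2\ge h_k^2/2$, and hence $h_k\to0$.

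We may therefore set $k_0=0$ and define $k_m$ as the first $k>k_{m-1}$ such that $\min\{\delta_k,h_k\}\le4^{-m}$. The method starts at $u$ and changes its output only at the steps $k_m$, when it moves to $p_{k_m}$. It is clearly anchored.

Let $k=k_m$, $l=k_{m+1}$ and $h=4^{-m}$. If $\delta_k\le h$, then (2.1) gives $\|p_k-p_l\|^2\le\delta_k$, so that $\|p_k-p_l\|\le2^{-m}$.

If $h_k\le h$, consider the subsegment $J'=P_{J_k}(C_l)$ of $J_k$. The Hausdorff distances between $C_k$ and $J_k$, and between $C_l$ and $J'$, are at most $h$. Also,
$$\|P_{J_k}(u)-P_{J'}(u)\|\le|J_k|-|J'|\le\operatorname{diam}C_k-\operatorname{diam}C_l+2h.$$
Using (4.1) twice, we obtain
$$\|p_k-p_l\|\le\operatorname{diam}C_k-\operatorname{diam}C_l+4h+4\sqrt{Rh}.$$
The bounds in both cases are summable over $m$. □

For the lower bounds, we must shrink the solution set without altering finitely many exact answers. We do so with a one-sided version of the usual smoothed maximum.

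A *cut* is a convex function $\ell:X\to\mathbb R$ which is Lipschitz on bounded sets. A pair $(g,f)$ is *admissible* if $g$ is a nonnegative cut, $f$ satisfies B1–B3 and B5, and
$$f(x,y)\le g(y)-g(x)\quad\forall x,y\in X,\qquad f(x,\cdot)=0\ \text{ whenever }g(x)=0.\tag{4.2}$$
Such an $f$ is monotone. Write $Z(g)=\{x\in X:g(x)=0\}$. If $Z(g)$ meets $K$, then (4.2) shows that $f\in\mathcal F$ and $S(f,K)=Z(g)\cap K$.

When $X$ is a Hilbert space, we call a function *smooth* if it is $C^\infty$ and each of its derivatives is bounded on bounded sets. We write $f_g(x,y)=\langle\nabla g(x),y-x\rangle$. The pair $(g,f_g)$ is admissible whenever $g$ is smooth, convex and nonnegative.

**Lemma 4.2** *Let $(g,f)$ be admissible, $\ell$ a cut, $Q$ a finite set on which $g>0$, and $i\ge1$ an integer. Then there exists an admissible pair $(g^+,f^+)$ such that*

(i) *$g^+\ge g$ and $Z(g^+)=Z(g)\cap\{\ell\le0\}$;*

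(ii) *$g^+=g$ near $Q$, and $f^+(q,\cdot)=f(q,\cdot)$ for all $q\in Q$;*

(iii) *when the arguments range over $B(u,i)$, both $g^+-g$ and $f^+-f$ are bounded in absolute value by $2^{-i}$ and are $2^{-i}$-Lipschitz in each argument.*

*If $X$ is a Hilbert space, $g$ and $\ell$ are smooth and $f=f_g$, then we can also require that $g^+$ be smooth, that $f^+=f_{g^+}$, and that the derivatives of $g^+-g$ up to order $i$ be bounded by $2^{-i}$ on $B(u,i)$.*

*Proof* Let $\psi(t)=\int_0^te^{-1/s}\,ds$ for $t>0$, and $\psi(t)=0$ for $t\le0$. This function is convex and $C^\infty$, and $0\le\psi'\le1$. Choose $\varepsilon>0$ such that $\varepsilon\ell<g$ on $Q$. For $\eta\in(0,1]$, define
$$g^+=g+\eta\,\psi(\varepsilon\ell-g),\qquad\theta=\eta\,\psi'(\varepsilon\ell-g),$$
$$f^+(x,y)=(1-\theta(x))f(x,y)+\theta(x)\,\varepsilon\big(\ell(y)-\ell(x)\big).$$
Since $0\le\theta\le1$ and $\theta$ is Lipschitz on bounded sets, $f^+$ satisfies B1–B3 and B5.

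The function $(s,t)\mapsto s+\eta\psi(t-s)$ is convex and nondecreasing in each variable. Hence $g^+$ is a cut. The gradient inequality for this function of two variables gives
$$g^+(y)-g^+(x)\ge(1-\theta(x))\big(g(y)-g(x)\big)+\theta(x)\,\varepsilon\big(\ell(y)-\ell(x)\big)\ge f^+(x,y).$$
Property (i) holds because $\psi\ge0$ vanishes exactly on $(-\infty,0]$. If $x\in Z(g^+)$, then $\theta(x)=0$ and $f(x,\cdot)=0$. So the new pair is admissible.

Property (ii) holds because $\varepsilon\ell-g<0$ near $Q$. Finally, each of the differences in (iii) is $\eta$ times a fixed function which is Lipschitz on bounded sets. Thus (iii) holds for small $\eta$.

In the smooth case we use the same $g^+$ and take $f^+=f_{g^+}$. Properties (i) and (ii) hold as before. The differences are again $\eta$ times fixed functions, so a small $\eta$ gives all the required bounds. □

We use this lemma in the following way. Start with $g=0$ and $f=0$. To *impose* a cut means to apply Lemma 4.2, where $Q$ is the set of requests already answered and $i$ is the serial number of the cut. Each request $q$ is answered with the current $f(q,\cdot)$.

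We must ensure that $g>0$ on $Q$. For this purpose, suppose that $X=Y\times\mathbb R$ with the $\ell^2$ product metric, and let $\tau$ be the real coordinate. We maintain a nondegenerate compact interval $I$ and apply the following rule.

> (R) Before answering a request $q$, replace $I$ by a nondegenerate subinterval $[c,c']$ which is at most half as long and does not contain $\tau(q)$. Then impose the cut $(\tau-c)(\tau-c')$.

A thin extra coordinate is used for a similar purpose in Bubeck et al. (2020, Appendix A.1).

By Lemma 4.2(iii), the successive pairs converge uniformly on bounded sets to a pair $(g,f)$ which is Lipschitz on bounded sets. This pair is admissible: the last condition in (4.2) passes to the limit because the successive functions $g$ increase. By Lemma 4.2(i) and (ii), it has these properties:

- $Z(g)$ is the set on which all the imposed cuts are nonpositive.
- All the answers are valid for $f$, and no request belongs to $Z(g)$.
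- If the smooth version of the lemma is used throughout, then $g$ is smooth and $f=f_g$.

**Proposition 4.3** *Let $X=Y\times\mathbb R$, where $Y$ is a Hadamard space, and let $\pi:X\to Y$ be the projection. Assume that $K\supset K'\times I$, where $I$ is a nondegenerate compact interval and $K'\subset Y$ is closed and convex, contains $\pi(u)$ and is not an $\mathbb R$-tree. Let $\varphi$ be subquadratic.*

*Then, for every method with exact data, there exists a monotone $f\in\mathcal F$ such that no request is a solution, and the run either does not converge to $P_S(u)$ or satisfies $V_\varphi=\infty$.*

*If $Y$ is locally compact, then $f$ satisfies B6. If $Y$ is Euclidean and $K'$ is a polytope, then we can take $f=f_g$ with $g$ smooth and convex.*

*Proof* Apply Proposition 3.2 to $K'$ and $\pi(u)$, obtaining $\ell_j$, $C_j$ and $p_j$. Define $\sigma_j$ as in (3.11). First impose the cut $d(\pi(\cdot),K')$. In the Euclidean case, impose instead finitely many affine cuts which define $K'\times\mathbb R$, so that all the cuts used are smooth.

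Run the method under rule (R), in consecutive phases. Phase $j$ begins by imposing $\ell_j\circ\pi$. It ends at the first of its steps at which $d(\pi(x^k),p_j)\le\sigma_j$. The intervals in (R) shrink to a point $\tau^*$.

If phase $j$ never ends, then the limit pair satisfies $S=Z(g)=C_j\times\{\tau^*\}$. Hence $P_S(u)=(p_j,\tau^*)$, and the run does not converge to this point.

If every phase ends, then $S=(\bigcap_jC_j)\times\{\tau^*\}$, which is nonempty by Lemma 2.2. By (3.11), $\{\pi(x^k)\}$ has infinite $\varphi$-variation. So does $\{x^k\}$, because $\pi$ is nonexpansive.

Finally, B2 implies B6 in a locally compact space. □

This settles the Euclidean case.

**Theorem 4.4** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $u\in K$. Consider methods with exact data.*

(i) *There exists an anchored method whose runs on $\mathcal F$ all have finite length if and only if $\dim K\le2$.*

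(ii) *If $\dim K\ge3$ and $\varphi$ is a gauge, then there exists an anchored method whose runs on $\mathcal F$ all satisfy $V_\varphi<\infty$ if and only if $\varphi(t)=O(t^2)$ as $t\to0^+$.*

(iii) *Let $\dim K\ge3$. For every anchored method, and for EMLH with anchor $u$ and any admissible parameters, there exists a convex $g\in C^\infty(\mathbb R^n)$ such that the run on $f_g$ satisfies $V_p=\infty$ for all $p\in(0,2)$.*

*Proof* The existence statements follow from Proposition 4.1 and Theorem 2.3.

Suppose that $\dim K\ge3$, and take $v\neq u$ in the relative interior of $K$. Choose orthonormal vectors $e,e',e''$ parallel to the affine hull of $K$, with $e$ parallel to $v-u$. Identify $\mathbb R^n$ with $e^\perp\times\mathbb R$. A small three-dimensional cube with center $v$ and edges parallel to $e,e',e''$ lies in $K$. It has the form $K'\times I$, where $K'$ is a square with center $\pi(v)=\pi(u)$. Proposition 4.3 now gives the lower bounds for anchored methods, using $\varphi_0$ for (iii).

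When the proposition is applied to EMLH, no request is a solution, so the algorithm does not stop. Its run then converges to $P_S(u)$ by Theorem 3.8 of Iusem and Mohebbi (2020). Hence $V_{\varphi_0}=\infty$. □

The obstruction in Theorem 4.4 comes from prescribing the limit. In any dimension, the sets $C_k$ defined in the proof of Proposition 4.1 decrease to $S$. Their Steiner points belong to them and form a sequence of finite length (Bubeck et al. 2020, Theorem 2.1), which therefore converges to some solution.

In infinite dimension, freedom in the choice of the limit does not help. We obtain this by combining Lemma 4.2 with the cube construction of Friedman and Linial (1993).

**Theorem 4.5** *Let $K$ be the closed unit ball of $X=\ell^2$, and let $\varphi$ be subquadratic. For every method with exact data, there exists a smooth convex function $g$ with the following properties.*

(i) *$f_g$ satisfies B1–B6, and $EP(f_g,K)$ has a unique solution $x^*$, which is never requested.*

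(ii) *If $x^*$ is a weak cluster point of the run on $f_g$, then $V_\varphi=\infty$.*

*In particular, each of EML and EMLH has a run of this kind with $V_p=\infty$ for all $p\in(0,2)$.*

*Proof* For each $m\ge1$, choose $s_m>0$ such that $s_m^2\le2^{-m-3}$ and $\varphi(s_m)\ge2^{m+4}s_m^2$. Form a sequence $\{t_j\}$ by repeating each $s_m$ exactly $\lfloor2^{-m-3}/s_m^2\rfloor$ times. Then
$$\sum_jt_j^2\le\frac18,\qquad\sum_j\varphi(t_j)=\infty.$$

Index the coordinates by $0,1,2,\dots$. Apply rule (R) to coordinate 0, starting from $I=[0,1/2]$, and use the smooth version of Lemma 4.2. To *fix the next coordinate at $c$* means to impose the cut $(x_n-c)^2$, where $n\ge1$ is the least index not yet fixed. Before each answer, we also fix the next coordinate at 0. Thus every coordinate with $n\ge1$ is eventually fixed.

Perform the first step, and put $k_0=1$. Phase $j\ge1$ begins by fixing the next coordinate, say $n_j$, at $c_j=\pm2t_j$. The sign is chosen so that
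$$|x^{k_{j-1}}_{n_j}-c_j|\ge2t_j.$$
The phase ends at the first step $k_j>k_{j-1}$ such that $|x^{k_j}_{n_j}-c_j|\le t_j$.

Whether or not all phases end, the limit function $g$ has exactly one zero $x^*$, and
$$\|x^*\|^2\le\frac14+4\sum_jt_j^2<1.$$
Hence $S(f_g,K)=\{x^*\}$, and this point is never requested.

Each intermediate function depends on finitely many coordinates, so its gradient maps weakly convergent sequences to norm convergent ones. The same holds for $\nabla g$, which is the uniform limit of these gradients on bounded sets. This gives B6 and proves (i).

If phase $j$ never ends, then $|x^k_{n_j}-x^*_{n_j}|>t_j$ for all large $k$, so $x^*$ is not a weak cluster point. If all phases end, then $\|x^{k_j}-x^{k_{j-1}}\|\ge t_j$ for all $j$, and $V_\varphi=\infty$. This proves (ii).

For the last assertion, take $\varphi=\varphi_0$. By (i), neither algorithm stops, so Theorems 2.13 and 3.8 of Iusem and Mohebbi (2020) show that $x^*$ is a weak cluster point of the corresponding run. □
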